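# Learning Rates for Kernel Based Large-margin Unified Machines from a Single Net

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Xiang derived learning rates for kernel based large-margin unified machines (LUMs) by estimating the sample error on balls of a reproducing kernel Hilbert space and iteratively shrinking a ball that contains the estimator. We give a short proof of their theorem in which the norm of the estimator is never estimated. The integer multiples of one finite net approximate every function in the space, and the regularization penalty pays for the approximation error. Hoeffding's inequality and a geometric series then control the sample error on the whole space. The required comparison inequalities are also proved directly. The argument covers the full parameter range of the original theorem, gives explicit constants, and yields a power index at least as large.

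**Keywords:** LUMs, learning rates, regularization, covering numbers, comparison inequality

**AMS Subject Classification Numbers.** 68Q32, 62H30, 41A46

## 1 Introduction

This paper gives an elementary proof of the convergence theorem of Fan and Xiang [6, Theorem 2] for binary classification with large-margin unified machines.

Let $X\subset\mathbb R^d$ be a compact domain and let $P$ be a probability measure on $X\times\{-1,1\}$. We observe $m$ independent draws $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $P$. A function $f:X\to\mathbb R$ predicts the label $\operatorname{sgn}f(x)$, with $\operatorname{sgn}0=1$, and has misclassification error $\mathcal R(\operatorname{sgn}f)=P\{\operatorname{sgn}f(x)\ne y\}$. Write $P_X$ for the marginal distribution on $X$ and $h(x)=\mathbf E(y\mid x)$. The smallest error is attained by the Bayes rule $f_c=\operatorname{sgn}h$.

The following losses were introduced by Liu, Zhang and Wu [8]. They include distance-weighted discrimination [9], which is the case $p=q=1$, and they tend to the hinge loss as $p\to\infty$.

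**Definition 1.** *The LUM loss with parameters $0\le p<\infty$ and $0<q<\infty$ is*

$$
V(t)=\begin{cases}1-t,& t<\frac p{1+p},\\[3pt] \frac1{1+p}\Big(\frac q{(1+p)t-p+q}\Big)^q,& t\ge\frac p{1+p}.\end{cases}
$$

The associated generalization error and empirical error are

$$
\mathcal E(f)=\int V(yf(x))\,dP,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)).
$$

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. With $\kappa=\sup_x\sqrt{K(x,x)}$, the reproducing property gives $\|f\|_\infty\le\kappa\|f\|_K$. For $\lambda>0$, the estimator under study is

$$
f_{\mathbf z}=\arg\min_{f\in\mathcal H_K}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\big\}.\tag{1.1}
$$

Wang and Zou [16] proved consistency for kernel distance-weighted discrimination, and Fan and Xiang [6] obtained rates for the LUM family. Their proof is the only one of that theorem known to us. It bounds the sample error on a ball of radius $R$ and then improves $R$ repeatedly by the iteration technique of [14, 18]. It ends with comparison theorems proved separately in [5] from an explicit formula for the minimizer of $\mathcal E$.

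For other losses, iteration has been avoided by the oracle inequalities of Steinwart, Hush and Scovel [13] (see also [12, Chapter 7]) and of Blanchard, Bousquet and Massart [3]. Those arguments rest on Talagrand's inequality and localized complexities. The bound of [11] for strongly convex objectives also avoids iteration, but its sample error is of order $1/(\lambda m)$. It therefore gives no rate at $\lambda=1/m$, a case that [6] covers.

Our purpose is to prove the whole theorem using only Hoeffding's inequality and one net. If $\{g_j\}$ is an $\epsilon$-net of the ball of radius $\rho$, then $\{kg_j\}$ is a $k\epsilon$-net of the ball of radius $k\rho$, with no more elements. The error grows linearly in $k$, while the penalty in (1.1) grows quadratically and absorbs it.

Two older ideas lie behind this argument. A union bound over nested classes is the basis of structural risk minimization [10]. Charging a discretization error to a penalty appears in the variable-distortion covers of Barron, Huang, Li and Luo [1]. Our contribution is to combine them through the dilates of a single net, which reduces the sample error analysis to Proposition 1 below.

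## 2 Key Properties and Main Results

### 2.1 Properties of the LUM Loss

The two lemmas of this subsection are proved in the Appendix. Throughout, $\gamma=q/(q+1)$.

**Lemma 1.** *The loss $V$ is positive, decreasing and $1$-Lipschitz. Moreover:*

1. *$V(t)\ge1-t$ for all $t$, with equality for $t\le p/(1+p)$;*
2. *$V(t)\le q^qt^{-q}$ for $t\ge1$;*
3. *if $p=0$, then $V(t)\le1-t+t^2/(2\gamma)$ for all $t$.*

When $p=0$, the rate depends on the noise condition of Tsybakov [15].

**Definition 2.** *The measure $P$ has noise exponent $\tau\in[0,\infty]$ if, for some $C_\tau>0$,*

$$
P_X\{|h|\le C_\tau t\}\le t^\tau\qquad\text{for all }t>0.\tag{2.1}
$$

*Here $t^\infty=0$ for $t<1$.*

Whenever $p=0$ we assume (2.1), which is no restriction if $\tau=0$. For $p>0$ no noise condition is imposed. To treat both cases together, put

$$
(c,\nu)=\begin{cases}\big(\frac{1+p}{p},\ 1\big),&p>0,\\[3pt] \big(C_\tau+\frac{2}{\gamma C_\tau},\ \frac{\tau+1}{\tau+2}\big),&p=0,\end{cases}
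$$

with $\nu=1$ if $\tau=\infty$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable functions. This is the quantity written $\mathcal E(f_P)$ in [6]. Up to the constant, the next inequality is that of [5] and [6, Lemmas 4 and 5].

**Lemma 2.** *Every bounded measurable $f:X\to\mathbb R$ satisfies*

$$
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le c\,\big(\mathcal E(f)-\mathcal E^*\big)^\nu .
$$

### 2.2 Projection Operator and Regularization Error

For $M>0$ let $\pi_Mt=\max\{-M,\min\{t,M\}\}$, applied to functions pointwise. Projection is a standard tool for support vector machines [4]. Its use for losses without a zero follows [17, 19, 6].

The map $\pi_M$ is odd, is $1$-Lipschitz and preserves signs. If $t\le M$, then $\pi_Mt\ge t$, so $V(\pi_Mt)\le V(t)$. If $t>M$, then $V(\pi_Mt)=V(M)$. Hence

$$
\mathcal E_{\mathbf z}(\pi_Mf)\le\mathcal E_{\mathbf z}(f)+V(M).\tag{2.2}
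$$

Let $f_\lambda$ minimize $\mathcal E(f)+\lambda\|f\|_K^2$ over $\mathcal H_K$. The regularization error is

$$
\mathcal D(\lambda)=\mathcal E(f_\lambda)-\mathcal E^*+\lambda\|f_\lambda\|_K^2 .
$$

Since $\mathcal E(f_\lambda)\ge\mathcal E^*$, we have

$$
\|f_\lambda\|_\infty^2\le\kappa^2\mathcal D(\lambda)/\lambda.\tag{2.3}
$$

### 2.3 Main Results

Write $B_R=\{f\in\mathcal H_K:\|f\|_K\le R\}$. A *$u$-net* of $B_R$ is a subset of $C(X)$ containing an element within uniform distance $u$ of each $f\in B_R$. The least size of such a net is denoted by $\mathcal N(B_R,u)$. Our assumptions are those of [6].

**Assumption 2.1.** *There are $s>0$ and $C_s>0$ with $\log\mathcal N(B_1,u)\le C_su^{-s}$ for all $u>0$.*

**Assumption 2.2.** *There are $0<r\le1$ and $C_r>0$ with $\mathcal D(\lambda)\le C_r\lambda^r$ for all $\lambda>0$.*

We first state the special case that covers smooth kernels.

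**Theorem 1.** *Suppose that Assumption 2.1 holds for every $s>0$ and Assumption 2.2 holds with $r=1$. Let $\lambda=m^{-\gamma/2}$ and $0<\eta<\gamma/2$. There is a constant $\widetilde C$, independent of $m$ and $\delta$, such that for each $0<\delta<1$, with probability at least $1-\delta$,*

$$
\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\le\widetilde C\,\log\frac4\delta\; m^{-\nu(\gamma/2-\eta)}.
$$

This contains [6, Theorem 1]. That theorem assumes $K\in C^\infty(X\times X)$, and uses smoothness only to obtain Assumption 2.1 for every $s>0$ from Zhou's covering number estimate [21].

The general result is as follows.

**Theorem 2.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\lambda=m^{-\alpha}$ with $0<\alpha\le1$ and $s\alpha<2$, and set*

$$
\theta=\min\Big\{\alpha r,\ \frac{1-\alpha(1-r)}2,\ \frac{q(2-s\alpha)}{4(q+1)+sq}\Big\}>0.\tag{2.4}
$$

*For each $m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,*

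$$
\mathcal R(\operatorname{sgn}f_{\mathbf z})-\mathcal R(f_c)\le c\,\Big(C\sqrt{\log(4/\delta)}\;m^{-\theta}\Big)^\nu,\tag{2.5}
$$

*where $C=C_r+q^q+6\sqrt{2(1+C_s+\kappa^2C_r)}$.*

Let us check that this implies both parts of [6, Theorem 2]. There $0<\alpha\le1$ and $\alpha<\frac{4q}{3s(q+1)}$, so $s\alpha<2$. The bound asserted there is a constant multiple of $(\log\frac2\eta)^2\log\frac4\delta\,m^{-\nu\vartheta}$, where $\eta>0$ is an auxiliary parameter and $\vartheta$ is the minimum of the seven numbers in [6, (2.17)].

The first two of those numbers are the first two entries of (2.4). The seventh is

$$
\frac q{(2+s)(q+1)}-\frac{s[\alpha(2+s)(q+1)-q]}{(2+s)(4+s)(q+1)}-\frac{s\eta}{2+s}
=\frac{2q-s\alpha(q+1)}{4(q+1)+s(q+1)}-\frac{s\eta}{2+s}.
$$

The third entry of (2.4) is positive, and it has a larger numerator and a smaller denominator than the first fraction on the right. Thus $\theta\ge\vartheta$.

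Since $\log(4/\delta)>1$ and $\nu\le1$, the confidence factor in (2.5) is at most $\log(4/\delta)$. Finally, $(\log\frac2\eta)^2\ge(\log2)^2$ on the range $0<\eta<1$ in which the proof in [6] operates (see Lemma 8 there). For any other $\eta$ this factor is still a positive constant, apart from the degenerate value $\eta=2$, at which the printed bound vanishes and which must be read as excluded. The projection level specified in [6] affects neither $f_{\mathbf z}$ nor the conclusion.

## 3 Error Analysis

### 3.1 Sample Error on the Whole Space

Hoeffding's inequality [7] states that if $\xi_1,\dots,\xi_m$ are independent copies of a variable $\xi$ with values in an interval of length $b$, then $\operatorname{Prob}\{\frac1m\sum_i\xi_i-\mathbf E\xi>t\}\le e^{-2mt^2/b^2}$ for $t>0$. If $g$ is a fixed measurable function with $\|g\|_\infty\le B$, then $V(yg(x))$ lies in an interval of length $2B$. So, for either choice of sign,

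$$
\operatorname{Prob}\big\{\pm\big(\mathcal E(g)-\mathcal E_{\mathbf z}(g)\big)>t\big\}\le\exp\Big(-\frac{mt^2}{2B^2}\Big).\tag{3.1}
$$

**Proposition 1.** *Let $\lambda,\epsilon,M>0$, $0<\delta<1$ and $N=\mathcal N(B_1,\sqrt{\lambda\epsilon})$. Suppose that*

$$
\frac{m\epsilon^2}{2M^2}\ge\log\frac{4N}\delta.\tag{3.2}
$$

*Then, with probability at least $1-\delta/3$,*

$$
\mathcal E(\pi_Mf)\le\mathcal E_{\mathbf z}(\pi_Mf)+\lambda\|f\|_K^2+5\epsilon\qquad\text{for all }f\in\mathcal H_K.\tag{3.3}
$$

*Proof.* Put $\rho=\sqrt{\epsilon/\lambda}$ and $S(f)=\mathcal E(\pi_Mf)-\mathcal E_{\mathbf z}(\pi_Mf)$. By scaling, $B_\rho$ has an $\epsilon$-net $g_1,\dots,g_N$, which we fix independently of the sample. By (3.1) and (3.2), the inequalities

$$
S(kg_j)\le k\epsilon\qquad(1\le j\le N,\ \ k=1,2,\dots)
$$

hold simultaneously outside an event of probability at most

$$
N\sum_{k\ge1}\Big(\frac\delta{4N}\Big)^{k^2}\le\sum_{k\ge1}\Big(\frac\delta4\Big)^k\le\frac\delta3 .
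$$

Assume that they hold, and let $f\in\mathcal H_K$. Take the integer $k\ge1$ with $(k-1)\rho\le\|f\|_K<k\rho$. Since $f/k\in B_\rho$, some $j$ satisfies $\|f-kg_j\|_\infty\le k\epsilon$. Both $V$ and $\pi_M$ are $1$-Lipschitz, so

$$
S(f)\le S(kg_j)+2k\epsilon\le3k\epsilon\le(k-1)^2\epsilon+5\epsilon\le\lambda\|f\|_K^2+5\epsilon .
$$

The third inequality is $(k-2)(k-3)\ge0$, which holds for every integer $k$. The last uses $\lambda\rho^2=\epsilon$. $\square$

### 3.2 Learning Rates without Iteration

By (2.2), the right side of (3.3) exceeds the objective in (1.1) by at most $V(M)+5\epsilon$. It remains to choose $M$ and $\epsilon$.

**Proof of Theorem 2.** Set

$$
\ell=\log\frac4\delta,\qquad M=m^{\theta/q},\qquad\epsilon=\sqrt{2(1+C_s+\kappa^2C_r)\,\ell}\;\,m^{-\theta}.
$$

Since $\epsilon\ge m^{-\theta}$, Assumption 2.1 gives $\log N\le C_sm^{s(\alpha+\theta)/2}$. The third entry of (2.4) gives $1-2\theta-2\theta/q\ge s(\alpha+\theta)/2$. Therefore

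$$
\frac{m\epsilon^2}{2M^2}\ge(1+C_s)\,\ell\,m^{s(\alpha+\theta)/2}\ge\ell+\log N .
$$

This is (3.2), so (3.3) fails with probability at most $\delta/3$.

By (2.3), Assumption 2.2 and the second entry of (2.4),

$$
\|f_\lambda\|_\infty^2\le\kappa^2C_rm^{\alpha(1-r)}\le\kappa^2C_rm^{1-2\theta}\le\frac{m\epsilon^2}{2\ell}.
$$

Hence, by (3.1), the inequality $\mathcal E_{\mathbf z}(f_\lambda)\le\mathcal E(f_\lambda)+\epsilon$ fails with probability at most $e^{-\ell}=\delta/4$.

With probability at least $1-\delta$, both inequalities hold. Together with (2.2) and (1.1), they give

$$
\begin{aligned}
\mathcal E(\pi_Mf_{\mathbf z})&\le\mathcal E_{\mathbf z}(f_{\mathbf z})+\lambda\|f_{\mathbf z}\|_K^2+V(M)+5\epsilon\\
&\le\mathcal E_{\mathbf z}(f_\lambda)+\lambda\|f_\lambda\|_K^2+V(M)+5\epsilon\\
&\le\mathcal E^*+\mathcal D(\lambda)+V(M)+6\epsilon .
\end{aligned}
$$

The first entry of (2.4) gives $\mathcal D(\lambda)\le C_rm^{-\theta}$, and Lemma 1 gives $V(M)\le q^qm^{-\theta}$. Thus

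$$
\mathcal E(\pi_Mf_{\mathbf z})-\mathcal E^*\le C\sqrt\ell\,m^{-\theta}.
$$

Applying Lemma 2 to $\pi_Mf_{\mathbf z}$, which has the same sign as $f_{\mathbf z}$, proves (2.5). $\square$

**Proof of Theorem 1.** For $r=1$ and $\alpha=\gamma/2$, the first two entries of (2.4) are $\gamma/2$ and $1/2$. The third tends to $\gamma/2$ as $s\to0$. Choose $s$ so small that $s\alpha<2$ and $\theta\ge\gamma/2-\eta$, and apply Theorem 2. $\square$

## 4 Discussion

In [6], a ball of unknown radius is covered at the accuracy of the sample error. The size of the cover then depends on the radius, so a good bound for $\|f_{\mathbf z}\|_K$ is needed, and the iteration supplies it. In Proposition 1 the mesh of the net grows with the radius while its size stays fixed. This removes the initial norm bound, the implicit equation for the sample error, the recursion for the radii and its stopping parameter $\eta$. No chaining, symmetrization or variance bound takes their place. The formula for the minimizer $f_P$ is not needed either.

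Proposition 1 uses only the Lipschitz property of the loss and the homogeneity of the norm. It therefore also applies to nonconvex Lipschitz losses and to other normed spaces of continuous functions. Since it holds for all $f$, an estimator that minimizes (1.1) up to an error $\zeta$ satisfies the same bound on $\mathcal E(\pi_Mf)-\mathcal E^*$ with $\zeta$ added.

We do not claim that (2.4) is optimal. For example, the bound of [11] leads to the index $\min\{\alpha r,1-\alpha\}$, which is at least $\theta$ for $\alpha\le1/2$ but vanishes at $\alpha=1$.

## Appendix

**Proof of Lemma 1.** The two pieces of $V$ are positive and agree at $a=p/(1+p)$. We have $V'(t)=-1$ for $t<a$, and

$$
V'(t)=-\Big(\frac q{(1+p)t-p+q}\Big)^{q+1}\in[-1,0)\qquad\text{for }t\ge a.
$$

This gives monotonicity, the Lipschitz bound and statement 1. Statement 2 follows because $(1+p)t-p+q\ge t$ for $t\ge1$.

If $p=0$ and $t\ge0$, Bernoulli's inequality gives $V'(t)=-(1+t/q)^{-q-1}\le-1+t/\gamma$. Integrating from $0$ proves statement 3 for $t\ge0$. For $t<0$ it is immediate. $\square$

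**Proof of Lemma 2.** We compare conditional risks, as in [20, 2, 4], using a simple test function in place of the exact minimizer. Let $\Omega=\{x:\operatorname{sgn}f(x)\ne f_c(x)\}$ and $\Delta=\mathcal E(f)-\mathcal E^*$. Predicting $\sigma\in\{-1,1\}$ at $x$ has error probability $(1-\sigma h(x))/2$, so

$$
\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)=\int_\Omega|h|\,dP_X .
$$

On $\Omega$ we have $hf\le0$, and Lemma 1 gives $\mathbf E[V(yf(x))\mid x]\ge1-h(x)f(x)\ge1$. Replacing $f$ on $\Omega$ by any bounded measurable $g$ produces a function whose generalization error is at least $\mathcal E^*$. Consequently,

$$
\Delta\ge\int_\Omega\big(1-\mathbf E[V(yg(x))\mid x]\big)\,dP_X.\tag{A.1}
$$

If $p>0$, take $g=\frac p{1+p}f_c$. Then $V(yg)=1-yg$, so the integrand in (A.1) equals $\frac p{1+p}|h|$. This proves the lemma for $p>0$.

If $p=0$, take $g=\gamma h$. By Lemma 1, the integrand is at least $hg-g^2/(2\gamma)=\gamma h^2/2$. As in [5], split $\Omega$ according to whether $|h|\le C_\tau t$. By (2.1), for every $t>0$,

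$$
\int_\Omega|h|\,dP_X\le C_\tau t^{\tau+1}+\frac1{C_\tau t}\int_\Omega h^2\,dP_X\le C_\tau t^{\tau+1}+\frac{2\Delta}{\gamma C_\tau t}.
$$

For $\tau<\infty$, take $t=\Delta^{1/(\tau+2)}$, or let $t\downarrow0$ if $\Delta=0$. For $\tau=\infty$, let $t\uparrow1$. In each case the resulting bound is at most $c\Delta^\nu$. $\square$

## References

[1] A. R. Barron, C. Huang, J. Q. Li, and X. Luo. The MDL principle, penalized likelihoods, and statistical risk. In *Festschrift in Honor of Jorma Rissanen on the Occasion of his 75th Birthday*, Tampere, 2008.

[2] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *J. Amer. Statist. Assoc.*, 101: 138–156, 2006.

[3] G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Ann. Statist.*, 36: 489–531, 2008.

[4] D. R. Chen, Q. Wu, Y. Ying, and D. X. Zhou. Support vector machine soft margin classifiers: error analysis. *J. Mach. Learn. Res.*, 5: 1143–1175, 2004.

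[5] J. Fan and D. H. Xiang. Comparison theorems on large-margin learning. arXiv:1908.04470, 2019.

[6] J. Fan and D. H. Xiang. Quantitative convergence analysis of kernel based large-margin unified machines. *Commun. Pure Appl. Anal.*, 2020. doi:10.3934/cpaa.2020180.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58: 13–30, 1963.

[8] Y. Liu, H. H. Zhang, and Y. Wu. Hard or soft classification? Large-margin unified machines. *J. Amer. Statist. Assoc.*, 106: 166–177, 2011.

[9] J. S. Marron, M. Todd, and J. Ahn. Distance-weighted discrimination. *J. Amer. Statist. Assoc.*, 102: 1267–1271, 2007.

[10] J. Shawe-Taylor, P. L. Bartlett, R. C. Williamson, and M. Anthony. Structural risk minimization over data-dependent hierarchies. *IEEE Trans. Inform. Theory*, 44: 1926–1940, 1998.

[11] K. Sridharan, N. Srebro, and S. Shalev-Shwartz. Fast rates for regularized objectives. In *Advances in Neural Information Processing Systems 21*, pp. 1545–1552, 2008.

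[12] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, New York, 2008.

[13] I. Steinwart, D. Hush, and C. Scovel. An oracle inequality for clipped regularized risk minimizers. In *Advances in Neural Information Processing Systems 19*, 2006.

[14] I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, 35: 575–607, 2007.

[15] A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32: 135–166, 2004.

[16] B. Wang and H. Zou. Another look at distance-weighted discrimination. *J. R. Stat. Soc. Ser. B*, 80: 177–198, 2018.

[17] Q. Wu. *Classification and Regularization in Learning Theory*. VDM Verlag, 2009.

[18] Q. Wu, Y. Ying, and D. X. Zhou. Learning rates of least-square regularized regression. *Found. Comput. Math.*, 6: 171–192, 2006.

[19] D. H. Xiang. Logistic classification with varying Gaussians. *Comput. Math. Appl.*, 61: 397–407, 2011.

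[20] T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Ann. Statist.*, 32: 56–85, 2004.

[21] D. X. Zhou. Capacity of reproducing kernel spaces in learning theory. *IEEE Trans. Inform. Theory*, 49: 1743–1752, 2003.
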